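# The Classical Cost of Spectral Filtering in Quantum Generative Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** A spectral filter reshapes the amplitudes of a quantum Born machine before they are measured. Roth's dichotomy gives a classical sampler for low-pass magnitude filters with a narrow passband. It gives neither a sampler nor a lower bound for exponentially wide passbands, phase filters, or operations that couple modes. We determine the cost of sampling the output of an arbitrary filter from samples and amplitudes of its input. At fixed affordability, and up to a rescaling of the accuracy, the cost lies between $\Lambda^2$ and $\Lambda^2\log\Lambda$, where $\Lambda$ is an approximate interference capacity of the filter. Neither bound loses a factor depending on the dimension. Every continuous low-pass profile can therefore be simulated at constant cost in both of Roth's cells, whereas other magnitude filters have exponential cost. For a wide Gaussian low-pass at affordability threshold $p^\star$, the cost has exact order $(1/p^\star)\log(1/p^\star)$, so the logarithm in the general upper bound cannot be deleted. Without amplitude access, the required description length is linear in the passband scale.

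## I. Introduction

The quantum Fourier transform lets a generative model be regularized by acting on its amplitude spectrum [1]. Roth [2] asked whether this operation has a classical substitute, and proved a dichotomy for low-pass magnitude filters in terms of the affordable passband scale $\sigma^\star$. In his cell (I), $\sigma^\star$ is bounded and the output can be sampled from a constant number of its Fourier coefficients. For polynomially decaying profiles this extends to polynomial $\sigma^\star$. In his cell (II), $\sigma^\star$ is unbounded, and the output is compared only with convolutions of the unfiltered distribution. The trained circuits of Ref. [2] have exponentially large $\sigma^\star$, so the simulation question remains open in the case they realize.

In this work, we measure the contribution of the filter by a reduction. A classical competitor may draw samples from the input model and query its amplitudes, and we count the calls it needs to produce one filtered sample. This is the access model of computationally tractable states [3] and of dequantization [4]. We determine the count for every filter, up to one logarithm and a rescaling of the accuracy (Theorem 1). For the wide Gaussian low-pass we determine it up to a constant (Theorem 2). We also show that samples and a short description cannot replace amplitude access (Proposition 1).

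The closest simulation result is due to Stahlke [5]. He introduced the interference-producing capacity and used it to estimate expectation values to additive error, explicitly leaving aside the sampling of many-outcome measurements. We use his capacity and his pair of Markov kernels. Our sampler also draws on random sparsification [6, 7] and on the resampling step of gate-by-gate simulation [8].

Sampling lower bounds are known for particular transforms. For Fourier sampling in dimension $N$, a bound $\Omega(N/\log N)$ [9] was improved to $\Omega(N)$ [10]. Sampling on a subset of the characters was treated recently, with a logarithmic loss from a union bound over outcomes [11]. Like these works, we hide the input in its phases. Our bound applies to each filter individually and uses no union bound.

Section II fixes the setting, and Sec. III states the classification. Section IV evaluates it for concrete filters, and Sec. V discusses its limits. The longer proofs are in the appendices.

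## II. Framework

### A. Filtered Born Machines

An input is a unit vector $a\in\mathbb C^N$ with distribution $p(x)=|a_x|^2$. A *filter* is any $N\times N$ matrix $F$ of operator norm $\|F\|=1$. Its success probability and output distribution are

$$p_{\rm succ}=\|Fa\|^2,\qquad p_F(y)=|(Fa)_y|^2/p_{\rm succ}.$$

As in Ref. [2], we fix $p^\star\in(0,1)$ and call the input *affordable* if $p_{\rm succ}\ge p^\star$. The coherent route then uses at most $1/p^\star$ copies of the input per sample on average.

Let $N=2^n$. A *diagonal* filter $F_g$ on $\mathbb Z_N$ or $\mathbb Z_2^n$ multiplies the Fourier amplitude at frequency $k$ by $g(k)$. On $\mathbb Z_N$ we take $-N/2\le k<N/2$ and write $\omega=e^{2\pi i/N}$. On the hypercube, $|k|$ is the Hamming weight.

A *profile* is a continuous function $G:[0,\infty)\to\mathbb C$ with $|G|\le G(0)=1$ and a limit at infinity. It is *low-pass* if this limit is zero. It defines the filters $g_\sigma(k)=G(|k|/\sigma)$. The families used in the proof of Roth's theorem [2, App. D] come from nonnegative, non-increasing low-pass profiles.

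Total variation is at most trace distance. For nonzero vectors $b,b'$ this gives

$$\mathrm{TV}\left(\frac{|b|^2}{\|b\|^2},\frac{|b'|^2}{\|b'\|^2}\right)\le\frac{\|b-b'\|}{\|b\|}.\tag{1}$$

### B. Classical Competitors

A competitor is a randomized algorithm that knows $F$. On every affordable input, it must output a point whose law is within total variation $\epsilon$ of $p_F$.

**Definition 1 (Costs).** The *description cost* $D_\epsilon(F)$ is the least number of input-dependent bits that suffice for a competitor with unlimited samples from $p$. The *sampling cost* $Q_\epsilon(F)$ is the infimum, over competitors given no such bits, of the worst-case expected number of calls on affordable inputs. A call returns either a fresh sample from $p$ or the amplitude $a_x$ at a chosen $x$.

Roth's cell (I) sampler is of the first kind, with Fourier coefficients of $p_F$ as its description.

## III. Results

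### A. The Reach of Fourier Descriptions

We first locate the boundary of the approach of Ref. [2].

**Proposition 1 (Description cost).** *Fix a low-pass profile, $p^\star\le1/4$ and $0<\epsilon\le1/20$. There is a constant $C$ such that, on $\mathbb Z_N$ and for $C\le\sigma\le N/C$,*

$$D_\epsilon(F_{g_\sigma})=\Theta(\sigma).$$

*The upper bound holds for all fixed $p^\star,\epsilon$ and all $\sigma\ge1$, with a sampler running in time $\mathrm{poly}(n,\sigma)$.*

The proof is in Appendix A. Polynomial descriptions thus reach polynomial passband scales with no assumption on the rate of decay, and in the stated range they reach no further. We therefore turn to $Q_\epsilon$.

### B. Interference Capacity and Sampling

Write $|H|$ for the entrywise modulus of a matrix $H$. Stahlke's capacity is the norm $\mathcal I(H)=\|\,|H|\,\|$.

**Definition 2 (Approximate capacity).** For $0<\delta<1$, let

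$$\Lambda_\delta(F)=\min\{\mathcal I(H):\|F-H\|\le\delta\}.$$

A Monte Carlo estimate of one output amplitude takes about $\mathcal I(H)^2$ calls. Rejection sampling would repeat it about $\mathcal I(H)^2$ times. We avoid this fourth power by rejecting candidates while their estimates are still coarse.

**Lemma 1 (Doubling sampler).** *Let $L\ge\mathcal I(H)$ and let $M$ be a power of two. There is a sampler with the following property. On every input with $P=\|Ha\|^2>0$, its output is within total variation $L^2/(MP)$ of $|Ha|^2/P$, and its expected number of calls is at most*

$$(2+\log_2M)\,L^2/P+M.$$

The proof is in Appendix B. The quadratic dependence is necessary for every filter of large capacity.

**Proposition 2 (Lower bound).** *There are $c,C>0$, depending only on $p^\star$, such that for every filter $F$ and every $\delta\in(0,1)$,*

$$Q_\epsilon(F)\ge c\,\Lambda_\delta(F)^2\quad\text{if}\quad\epsilon\le\frac{c\,\delta^2}{\ln(2/\delta)}\quad\text{and}\quad\Lambda_\delta(F)\ge C\delta^{-5}.\tag{2}$$

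*The bound already holds on inputs that share one known distribution $p$.*

The proof is in Appendix C. For each outcome $y$, we find a perturbation that moves $(Fa)_y$ appreciably but changes the law of each input amplitude very little. Along it, the output probability of a cheap classical sampler is almost log-convex, while the Born probability is strictly log-concave. The comparison of two opposite shifts is related in spirit to the hyperbolic-cosine inequality of Ref. [12].

### C. Dichotomy for Arbitrary Filters

**Theorem 1 (Dichotomy).** *Fix $p^\star\in(0,1)$. Every filter $F$, in every dimension, satisfies the lower bound (2). For all $\epsilon\in(0,1)$ it also satisfies*

$$Q_\epsilon(F)\le\frac{4L^2}{p^\star}\left(\frac4\epsilon+\log_2\frac{64L^2}{p^\star\epsilon}\right),\qquad L=\Lambda_{\epsilon\sqrt{p^\star}/2}(F).\tag{3}$$

*Hence exactly one of the following holds for a family of filters $F_n$.*

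*(A) No separation. For every $\delta$, $\Lambda_\delta(F_n)$ is bounded. Then, at every fixed accuracy, $O(1)$ calls reproduce the output on all affordable inputs.*

*(B) Separation created by the filter. For some $\delta$, $\Lambda_\delta(F_n)$ diverges along a subsequence. Then, at some fixed accuracy, every competitor needs $\Omega(\Lambda_\delta(F_n)^2)$ calls along that subsequence, while the coherent route uses $O(1)$ copies.*

*Likewise, $Q_\epsilon(F_n)$ is polynomially bounded for every fixed $\epsilon$ if and only if $\Lambda_\delta(F_n)$ is polynomially bounded for every fixed $\delta$.*

*Proof.* Let $H$ attain $L$. On an affordable input, $\|Ha\|^2\ge p^\star/4$. By Eq. (1), replacing $F$ with $H$ changes the output by at most $\epsilon/2$. Since $L\ge\|H\|\ge1/2$, there is a power of two $M$ with $8L^2/(p^\star\epsilon)\le M\le16L^2/(p^\star\epsilon)$. Lemma 1 now gives Eq. (3). The other assertions follow from Eqs. (2) and (3). ∎

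### D. Transfer to Diagonal Filters

On a finite abelian group with characters $\chi_k$, the operator $F_h$ is convolution with $\kappa_h=N^{-1}\sum_kh(k)\chi_k$. Write $\|h\|_A=\sum_x|\kappa_h(x)|$ for the Wiener norm.

**Lemma 2.** *For a diagonal filter on any finite abelian group,*

$$\Lambda_\delta(F_g)=\min\{\|h\|_A:\|g-h\|_\infty\le\delta\},$$

*and the distribution $p$ in Proposition 2 can be taken uniform.*

The proof is at the end of Appendix C. For diagonal filters, the hard inputs are therefore phase states, which can be prepared with $O(1)$ quantum queries to their table of phases.

## IV. Examples

### A. Continuous profiles

**Corollary 1.** *Fix a profile, $p^\star$ and $\epsilon$. On both $\mathbb Z_N$ and $\mathbb Z_2^n$, we have $Q_\epsilon(F_{g_\sigma})=O(1)$ uniformly in $n$ and $\sigma>0$. The sampler uses $\mathrm{poly}(n)$ arithmetic operations in expectation.*

The proof is in Appendix D. Taking $\sigma=\sigma^\star(n)$ covers both cells of Ref. [2], including both branches of cell (II), for arbitrary input phases. No Fourier coefficients of the output have to be supplied. In particular, whenever the input is computationally tractable, the filtered model can be sampled efficiently. The corollary also covers phase filters with a continuous profile.

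### B. Gaussian low-pass

For the main example of Ref. [2], we can also determine the dependence on the threshold.

**Theorem 2.** *Let $g(k)=e^{-k^2/2\sigma^2}$ on $\mathbb Z_N$, where $\sigma\to\infty$ and $\sigma/N\to0$ as $n\to\infty$. There is an absolute constant $c>0$ such that, for all $p^\star\le c$ and $0<\epsilon\le1/4$,*

$$\frac c{p^\star}\log_2\frac1{p^\star}\le\liminf_nQ_\epsilon(F_g)\le\limsup_nQ_\epsilon(F_g)\le\frac4{p^\star}\left(\frac4\epsilon+\log_2\frac{64}{p^\star\epsilon}\right).$$

At fixed accuracy, the worst-case classical cost thus exceeds the post-selection cost $1/p^\star$ by exactly one logarithm. Here $L\le1+o(1)$, so the logarithmic term of Eq. (3) cannot be deleted. The proof, in Appendix E, reduces to finding a biased coin when the bias and the fraction of biased coins are unknown. Problems of this kind were studied in Ref. [13].

### C. Filters that create a separation

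On $\mathbb Z_N$, any test sequence $\phi$ satisfies $|\sum_k\phi(k)h(k)|\le\|h\|_A\max_x|\sum_k\phi(k)\omega^{-kx}|$. Lemma 2 then gives

$$\Lambda_\delta(F_g)\ge\frac{|\sum_k\phi(k)g(k)|-\delta\|\phi\|_1}{\max_x|\sum_k\phi(k)\omega^{-kx}|}.\tag{4}$$

Below, $p^\star$ is fixed, $\epsilon$ is a sufficiently small constant, and $\sigma$ and $n$ are large.

*Sharp cutoff.* Let $g=\mathbf 1_{|k|\le\sigma}$ with an integer $\sigma<N/4$. Take $\phi(\sigma\mp j)=\pm1/j$ for $1\le j\le\sigma$. The classical bound $|\sum_{j\le\sigma}\sin(j\theta)/j|\le2$ gives $\Lambda_{1/4}\ge\frac18\ln\sigma$. The Dirichlet kernel gives $\|g\|_A=O(\log\sigma)$. Hence $Q_\epsilon$ is $\Omega(\log^2\sigma)$ and $O(\log^2\sigma\log\log\sigma)$.

*Rough magnitude mask.* For a power of two $\sigma\le N/2$, the Rudin–Shapiro signs satisfy $|\sum_{0\le k<\sigma}r_ke^{ik\theta}|\le\sqrt{2\sigma}$ [14]. Put $g(k)=(1+r_{|k|})/2$ for $|k|<\sigma$, and $g(k)=0$ otherwise. Equation (4) with $\phi=r$ gives $\Lambda_{1/4}\ge\sqrt{\sigma/32}-1/2$. Parseval's identity gives $\|g\|_A\le\sqrt{2\sigma}$. Hence $Q_\epsilon$ is $\Omega(\sigma)$ and $O(\sigma\log\sigma)$. A band-limited magnitude filter can thus have exponential cost, so the fixed profile in Corollary 1 matters.

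*Chirp.* For $g(k)=e^{i\pi k^2/N}$, take $\phi=\bar g$. Gauss sums give $\Lambda_\delta\ge(1-\delta)\sqrt N$. Reading the whole input takes $N$ calls, so $Q_\epsilon=\Theta(N)$.

*Sharp cutoff on the hypercube.* Let $g=\mathbf 1_{|k|\le d}$ with $d\le n/4$. Theorem 3.4 of Ref. [15], specialized to this function, states that every real $h$ with $\|g-h\|_\infty\le1/5$ has $\|h\|_A\ge2^{\Omega(d)}/\sqrt n$. Taking real parts extends this to complex $h$. For $d=\lfloor n/4\rfloor$ we obtain $Q_\epsilon=2^{\Omega(n)}$, although the filter is a monotone low-pass.

## V. Discussion and Conclusion

The classical cost of a filter is governed by the square of its approximate interference capacity. Neither the passband width nor the distinction between magnitude and phase determines it. Continuous profiles are cheap at every width, which turns Roth's conclusion about these filters into a simulation theorem. Other magnitude filters can be exponentially hard.

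Three limitations remain. First, Theorem 1 counts calls. Its lower bound is an oracle bound, and its sampler is time-efficient only when the approximating matrix is accessible, as in Corollary 1. Second, Eqs. (2) and (3) evaluate the capacity at different accuracies. Third, Theorem 2 shows that the logarithm is needed as $p^\star\to0$, but we do not know whether it is needed at fixed $p^\star$ as the capacity grows.

## Appendix A: Description cost

Write $F=F_{g_\sigma}$.

*Upper bound.* Put $\delta=\epsilon\sqrt{p^\star}/2$, and choose $u_0$ with $|G|\le\delta$ beyond $u_0$. Deleting the frequencies $|k|>u_0\sigma$ changes $Fa$ by at most $\delta$. There remain $d=O(\sigma)$ real coordinates, which we round to multiples of $\delta/\sqrt d$. The resulting integers have $\ell^1$ norm $O(d/\delta)$, so a unary code uses $O(\sigma)$ bits.

By Eq. (1), the decoded distribution is within $\epsilon$ of $p_F$. It is a trigonometric polynomial of degree $O(\sigma)$. Its interval sums are geometric series, so bisection samples it in time $\mathrm{poly}(n,\sigma)$.

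*Lower bound.* Split $\mathbb Z_N$ into $K$ equal intervals, with $K$ a power of two. Let $S$ be a uniformly random union of them, and put

$$f=\mathbf 1_S/\sqrt N,\qquad f'=\mathbf 1_{S^c}/\sqrt N,\qquad a_x=f(x)+(-1)^xf'(x).$$

Then $p$ is uniform, so samples carry no information about $S$. For $k\ne0$, independence of the intervals gives $\mathbb E|\hat f(k)|^2=\mathbb E|\hat f'(k)|^2\le K/(16k^2)$, where the transform is unitary.

Given a small $\gamma>0$, choose $0<u_1<u_2$ with $|1-G|\le\gamma$ on $[0,u_1]$ and $|G|\le\gamma$ beyond $u_2$. Multiplication by $(-1)^x$ shifts the spectrum by $N/2$. Hence, if $u_1\sigma\ge1$ and $u_2\sigma\le N/4$,

$$\mathbb E\|Fa-f\|\le2\gamma+O\big(\sqrt{K/(u_1\sigma)}\big).$$

Choose $\gamma$ small, and then $K=\Theta(\sigma)$ with a small implied constant, so that this is at most $10^{-3}$. For large $\sigma$, at least half of the sets $S$ then satisfy $\|f\|^2\ge0.4$ and $\|Fa-f\|\le1/200$. For these sets the input is affordable, and $p_F$ is within $1/100$ of the uniform law on $S$.

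The competitor's output law is therefore within $0.12$ in $\ell^1$ of that uniform law. Selecting the intervals of mass at least $1/(2K)$ recovers $S$ with fewer than $K/4$ errors. By Hoeffding's inequality, one description serves at most a fraction $e^{-K/8}$ of all sets. So $\Omega(K)$ bits are needed. ∎

## Appendix B: Doubling sampler

Apply the Perron–Frobenius theorem to each connected component of the bipartite support graph of $H$. This gives positive vectors $u,v$ with $|H|v\le Lu$ and $|H|^{\mathsf T}u\le Lv$ entrywise. Following Ref. [5], define the sub-probability kernels

$$\mu_y(x)=\frac{|H_{yx}|v_x}{Lu_y},\qquad\nu_x(y)=\frac{|H_{yx}|u_y}{Lv_x},$$

and assign their missing mass to a symbol $\bot$. Put $z(y,x)=(H_{yx}/|H_{yx}|)\,a_xu_y/v_x$ when $H_{yx}\neq0$. Put $z=0$ otherwise, including at $x=\bot$. Then

$$\sum_x\mu_y(x)z(y,x)=\frac{(Ha)_y}L,\qquad\mu_y(x)|z(y,x)|^2=p(x)\nu_x(y).\tag{B1}$$

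For a list $\mathbf x=(x_1,\dots,x_m)$, define

$$A(y,\mathbf x)=\frac1m\sum_iz(y,x_i),\qquad W_m(y,\mathbf x)=|A(y,\mathbf x)|^2\prod_i\mu_y(x_i).$$

Expanding the square gives

$$\sum_{\mathbf x}W_m(y,\mathbf x)=\Big(1-\frac1m\Big)\frac{|(Ha)_y|^2}{L^2}+\frac1m\sum_xp(x)\nu_x(y).\tag{B2}$$

The total mass is $Z_m=(1-1/m)P/L^2+Z_1/m$. By Eq. (B1) and Jensen's inequality, $P/L^2\le Z_1\le1$. Hence $Z_m\ge P/L^2$.

We sample exactly from $W_m/Z_m$ for $m=1,2,4,\dots$, retaining the value of $A$. Let $T_m$ be the expected number of calls.

For $m=1$, draw $x\sim p$ and $y\sim\nu_x$ until $y\ne\bot$, and then query $a_x$. This is correct by Eq. (B1), and $Z_1T_1\le2$.

For level $2m$, repeat the following trial until it accepts.

1. Draw $(y,\mathbf x)$ from level $m$. Let $A=A(y,\mathbf x)$.
2. Draw $\mathbf x'\sim\mu_y^{\otimes m}$. Compute $A'=A(y,\mathbf x')$ with at most $m$ queries.
3. Concatenate the two lists in uniformly random order.
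4. Accept with probability $|A+A'|^2/(2|A|^2+2|A'|^2)$.

After step 3, a configuration has probability

$$\frac{|A|^2+|A'|^2}{2Z_m}\prod_i\mu_y(x_i)\mu_y(x_i').$$

Multiplying by the acceptance probability gives $W_{2m}/Z_m$. So the accepted law is correct, and a trial succeeds with probability $Z_{2m}/Z_m$. Wald's identity yields

$$Z_{2m}T_{2m}\le Z_mT_m+mZ_m\le Z_mT_m+1+mP/L^2.$$

Summing over the levels gives $Z_MT_M\le2+\log_2M+MP/L^2$. Since $Z_M\ge P/L^2$, the cost bound follows.

The sampler outputs the $y$ of level $M$. By Eq. (B2), its law is a mixture of $|Ha|^2/P$ and another distribution, and the latter has weight $Z_1/(MZ_M)\le L^2/(MP)$. ∎

## Appendix C: Proofs of Proposition 2 and Lemma 2

*Parameters.* Write $\Lambda=\Lambda_\delta(F)$ and set

$$\eta=\frac{1-p^\star}8,\qquad\tau=\frac{\eta^2}{1000},\qquad c_1=\frac{\tau^2\eta^2}{102400},$$

$$\vartheta^2=\frac{c_2}{\ln(2/\delta)},\qquad\lambda=\frac{\tau\eta\vartheta}2,\qquad\epsilon=\frac{c_1\vartheta^2\delta^2}{2000}.$$

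Choose $c_2=c_2(p^\star)$ so small that $\vartheta\le1/4$ and $3e^{-1/(192\vartheta^2)}\le\epsilon$ for all $\delta\in(0,1)$. For a suitable $C$, the hypothesis $\Lambda\ge C\delta^{-5}$ implies

$$\Lambda\ge\frac{400}{(1-p^\star)^2\epsilon^2}.\tag{C1}$$

Since $Q_\epsilon$ is non-increasing in $\epsilon$, it suffices to prove $Q_\epsilon(F)\ge c_1\Lambda^2/4$.

### 1. A dual witness

Let $\langle M,H\rangle=\sum_{y,x}\overline{M_{yx}}H_{yx}$. Consider the matrices $M$ with $|M_{yx}|\le u_yv_x$ for some nonnegative unit vectors $u,v$. This set is compact, and it is convex by Cauchy–Schwarz. Its support function is $\mathcal I$, so it is the unit ball of the dual norm.

The filter $F$ is not an interior point of the convex set $\{H+E:\mathcal I(H)\le\Lambda,\ \|E\|\le\delta\}$, since otherwise rescaling would lower $\Lambda$. A supporting hyperplane therefore gives a matrix $M$ of trace norm one, nonnegative unit vectors $u,v$, and $\beta>0$ with

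$$|M_{yx}|\le\beta u_yv_x,\qquad\rho:=\mathrm{Re}\langle M,F\rangle\ge\delta+\beta\Lambda.\tag{C2}$$

As $\rho\le1$, we have $\|M\|\le\|M\|_{\rm F}\le\beta\le1/\Lambda$, where $\|\cdot\|_{\rm F}$ is the Frobenius norm.

From a singular value decomposition $M=U\Sigma V^\dagger$, put $R=V\Sigma^{1/2}$ and $l_y=\Sigma^{1/2}U^\dagger e_y$. Then

$$(Rl_y)_x=\overline{M_{yx}},\qquad\|R\|_{\rm F}^2=\sum_y\|l_y\|^2=1,\qquad\|R\|^2\le\beta.$$

Choose a unit vector $\psi$ with $\|F\psi\|=1$. Define the probability vector

$$d_x=\tfrac13\big(|\psi_x|^2+v_x^2+(RR^\dagger)_{xx}\big).$$

Let $J=\{x:0<d_x\le1/\Lambda\}$, and let $\Pi$ project onto these coordinates. Columns of $M$ with $d_x=0$ vanish. Fewer than $\Lambda$ columns have $d_x>1/\Lambda$, and by Cauchy–Schwarz they contribute at most $\beta\sqrt\Lambda\le\rho/2$ to $\langle M,F\rangle$. Hence

$$r_y:=(F\Pi Rl_y)_y\qquad\text{satisfies}\qquad\sum_y|r_y|\ge\rho/2.\tag{C3}$$

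### 2. The input ensemble

Draw independent uniform signs $s_x$ and set

$$a^s_x=e^{i\arg\psi_x}\,\frac{|\psi_x|+i\eta s_x\sqrt{d_x}}{\sqrt{1+\eta^2}}.$$

This is a unit vector within distance $\eta$ of $\psi$. Its distribution $p_x=|a^s_x|^2$ does not depend on $s$, and $\eta^2d_x/2\le p_x\le3d_x$.

Independently, draw $\xi\in\mathbb C^N$ with density proportional to $e^{-\|\xi\|^2}$. For $x\in J$, put $z_x=\eta\vartheta(R\xi)_x/a^s_x$. Given $s$, this is a centered complex Gaussian with $\mathbb E|z_x|^2\le6\vartheta^2$.

Let $\varphi$ be the odd function whose derivative equals $1$ on $[0,1/4]$, decreases linearly to $0$ on $[1/4,3/4]$, and vanishes afterwards. Then $|\varphi|\le1/2$, $|\varphi'|\le1$, and $|\varphi''|\le2$ almost everywhere.

Given $(s,\xi)$, draw independent phases $X_x$ as follows. Outside $J$, set $X_x=1$. In $J$, set $X_x=1$ with probability $1-\tau$, and otherwise use the law

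$$\Pr(\pm1)=\frac{1\pm\varphi(\mathrm{Re}\,z_x)}4,\qquad\Pr(\pm i)=\frac{1\pm\varphi(\mathrm{Im}\,z_x)}4.$$

The input is $a_x=a_x^sX_x$. Every such input has distribution $p$.

Let $m=\mathbb E[a\mid s,\xi]$. Replacing $\varphi$ by the identity in $m$ gives

$$\tilde m=(1-\tau\Pi)a^s+\lambda\Pi R\xi.$$

The two vectors differ only at coordinates with $|z_x|>1/4$, so

$$\mathbb E\|m-\tilde m\|^2\le\max_{x\in J}\mathbb E\big[|z_x|^2\,\mathbf 1_{|z_x|>1/4}\big]\le e^{-1/(96\vartheta^2)}.$$

Put $b=F\tilde m$. Since $\|m\|\le1$, Cauchy–Schwarz gives

$$\sum_y\mathbb E\big|\,|(Fm)_y|^2-|b_y|^2\big|\le3e^{-1/(192\vartheta^2)}\le\epsilon.\tag{C4}$$

Conditional independence of the phases gives

$$\mathbb E\big[|(Fa)_y|^2\mid s,\xi\big]=|(Fm)_y|^2+n_y,\qquad n_y=\sum_x|F_{yx}|^2(p_x-|m_x|^2).\tag{C5}$$

Let $w_y=\sum_x|F_{yx}|^2d_x$, so that $\sum_yw_y\le1$. Since $\mathbb E[|X_x-1|^2\mid s,\xi]\le4\tau$, we have $0\le n_y\le12\tau w_y$.

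### 3. Affordability

Let $P_s=\mathbb E[p_{\rm succ}\mid s]$. The triangle inequality gives $\sqrt{P_s}\ge1-\eta-2\sqrt\tau\ge1-2\eta$. Hence $P_s\ge(1+p^\star)/2$.

We bound the variance with the Efron–Stein and Gaussian Poincaré inequalities [16]. Changing one phase $X_x$ changes $p_{\rm succ}$ by at most $4\sqrt{p_x}\,|(F^\dagger Fa)_x|+4p_x$. Since $p_x\le3/\Lambda$ on $J$, Efron–Stein gives $\mathrm{Var}(p_{\rm succ}\mid s,\xi)\le96/\Lambda$.

By Eq. (C5), $\mathbb E[p_{\rm succ}\mid s,\xi]$ equals a constant plus $m^\dagger(F^\dagger F-\mathrm{diag}\,F^\dagger F)m$. The matrix in this form has norm at most one, and $m$ is $\sqrt\beta$-Lipschitz in $\xi$. Given $s$, the variance of this conditional mean is therefore at most $4\beta$ by the Poincaré inequality.

Thus $\mathrm{Var}(p_{\rm succ}\mid s)\le100/\Lambda$. With Eq. (C1) and Chebyshev's inequality,

$$\mathbb E|p_{\rm succ}-P_s|\le\epsilon,\qquad\Pr(p_{\rm succ}<p^\star)\le\epsilon.\tag{C6}$$

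### 4. Classical samplers are almost log-convex

Take a competitor with error $\epsilon$ and expected cost at most $t>0$. Stop it with an arbitrary output if it attempts more than $t/\epsilon$ calls. Its error on affordable inputs is now at most $2\epsilon$. By Eq. (C6), its mean cost over the ensemble is at most $2t$.

Given $(s,\xi)$, let $q_y$ be the probability that it outputs $y$. Let $t_y$ be the conditional expectation of its number of calls times the indicator of this output. Then $\sum_y\mathbb Et_y\le2t$. Define

$$E_y(s,\xi)=\big|P_sq_y-|b_y|^2-n_y\big|.$$

For a fixed input with output law $q$, we have $\|P_sq-|Fa|^2\|_1\le\|q-p_F\|_1+|P_s-p_{\rm succ}|$. Here $p_F$ is arbitrary if $Fa=0$. Averaging and using Eqs. (C4)–(C6) gives

$$\sum_y\mathbb E\,E_y\le4\epsilon+2\epsilon+\epsilon+\epsilon=8\epsilon.\tag{C7}$$

For each $y$ with $r_y\neq0$, define

$$h_y=\frac{\zeta_yl_y}{5\sqrt{\|l_y\|^2+u_y^2}},$$

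where the unimodular constant $\zeta_y$ is chosen in Step 5. Superscripts $\pm$ denote evaluation at $(s,\xi\pm h_y)$.

We have $\|h_y\|\le1/5$ and $|(Rh_y)_x|\le\beta v_x/5$. Since $v_x^2\le6p_x/\eta^2$, the shift moves each $z_x$ by at most $\vartheta\beta/2$. In particular,

$$|n_y^\pm-n_y|\le\beta w_y.\tag{C8}$$

Fix $s$, the competitor's random seed, and its samples from $p$. What remains is a decision tree on the phases $X_x$. The probability $\pi$ of a path that reads $k$ distinct positions is a product of at most $k$ factors $A+B\varphi(r)$. Here $A\ge|B|>0$, and $r$ is the real or imaginary part of some $z_x$.

The logarithm of each factor has second derivative at least $-8$ in $r$. Therefore

$$\sqrt{\pi^+\pi^-}\ge e^{-k\vartheta^2\beta^2}\pi\ge(1-k\vartheta^2\beta^2)\pi.$$

Apply the arithmetic–geometric mean inequality, sum over the paths with output $y$, and average over the seed and the samples. For every $\kappa>0$ this gives

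$$\tfrac12\big(\kappa q_y^++\kappa^{-1}q_y^-\big)\ge q_y-\vartheta^2\beta^2t_y.\tag{C9}$$

### 5. Born probabilities are strictly log-concave

We have $b_y^\pm=b_y\pm\Delta_y$, where $\Delta_y=\lambda(F\Pi Rh_y)_y$. Equation (C3) and Cauchy–Schwarz give

$$\sum_y|\Delta_y|^2=\frac{\lambda^2}{25}\sum_y\frac{|r_y|^2}{\|l_y\|^2+u_y^2}\ge\frac{\lambda^2\rho^2}{200},\tag{C10}$$

with sums over those $y$ for which $r_y\ne0$.

The variable $b_y$ is a constant plus a linear form in independent signs and Gaussians. The signs contribute variance at least $\eta^2w_y/4$. The Gaussians contribute at least $|\Delta_y|^2/\|h_y\|^2\ge25|\Delta_y|^2$. Hence

$$\mathbb E|b_y|^2\ge18\big(|\Delta_y|^2+12\tau w_y\big).$$

For each of the real and imaginary parts of $b_y$, the fourth moment is at most three times the squared second moment. Minkowski's inequality then gives $\mathbb E|b_y|^4\le3(\mathbb E|b_y|^2)^2$. By the Paley–Zygmund inequality, with probability at least $1/12$,

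$$|b_y|^2\ge9\big(|\Delta_y|^2+n_y\big).\tag{C11}$$

Every complex number lies within angle $\pi/8$ of one of four equally spaced lines through the origin. We can therefore fix $\zeta_y$ so that, with probability at least $1/48$, Eq. (C11) holds together with

$$|\mathrm{Re}(\bar b_y\Delta_y)|\ge\cos(\pi/8)\,|b_y|\,|\Delta_y|.$$

Let $\mathcal G_y$ be the intersection of this event with $\{|\mathrm{Re}\langle\xi,h_y\rangle|\le2\}$. Chebyshev's inequality gives $\Pr(\mathcal G_y)\ge1/48-1/200\ge1/64$.

On $\mathcal G_y$, the Gaussian density at $\xi$ is at most $e^{4+1/25}<60$ times the density at $\xi\pm h_y$. A change of variables therefore gives

$$\mathbb E\big[\mathbf 1_{\mathcal G_y}E_y^\pm\big]\le60\,\mathbb E\,E_y.\tag{C12}$$

On $\mathcal G_y$, put $W_\pm=|b_y\pm\Delta_y|^2+n_y$ and $\Theta=|b_y|^2+|\Delta_y|^2+n_y$. By Eq. (C11), $|b_y|^2\ge0.9\,\Theta$, and $\kappa=\sqrt{W_-/W_+}$ lies in $[1/2,2]$. Since $1.8\cos^2(\pi/8)>3/2$,

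$$\tfrac12\big(\kappa W_++\kappa^{-1}W_-\big)=\sqrt{W_+W_-}\le\Theta-\frac{2\,[\mathrm{Re}(\bar b_y\Delta_y)]^2}\Theta\le|b_y|^2+n_y-\tfrac12|\Delta_y|^2.$$

### 6. Comparison

Multiply Eq. (C9) by $P_s\le1$, and compare it with the last display using Eq. (C8). On $\mathcal G_y$ we obtain

$$\tfrac12|\Delta_y|^2\le E_y+E_y^++E_y^-+2\beta w_y+\vartheta^2\beta^2t_y.$$

Integrate over $\mathcal G_y$ and sum over $y$. Equations (C7), (C10) and (C12) give

$$c_1\vartheta^2\rho^2=\frac{\lambda^2\rho^2}{25600}\le968\,\epsilon+2\beta+2\vartheta^2\beta^2t.$$

Since $\beta\le\epsilon$ and $\rho\ge\delta$, the first two terms on the right sum to at most half the left side. Hence $t\ge c_1\rho^2/(4\beta^2)$, which is at least $c_1\Lambda^2/4$ by Eq. (C2). This proves Proposition 2. ∎

*Proof of Lemma 2.* Averaging $H$ over conjugation by translations increases neither $\mathcal I(H)$ nor $\|F_g-H\|$. The average is a convolution $F_h$. It satisfies $\mathcal I(F_h)=\|h\|_A$ and $\|F_g-F_h\|=\|g-h\|_\infty$, which proves the formula.

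Now average the witness $M$ in the same way. This preserves $\rho$ and does not increase the trace norm. By Cauchy–Schwarz, it bounds every entry by $\beta/N$. After dividing $M$, $\beta$ and $\rho$ by the new trace norm, Eq. (C2) holds with constant vectors $u,v$.

The matrix $RR^\dagger=(M^\dagger M)^{1/2}$ then has constant diagonal, and $\psi$ can be taken to be a normalized character. Hence $d$ and $p$ are uniform. ∎

## Appendix D: Continuous profiles

Apply the Weierstrass theorem in the variable $e^{-u}\in[0,1]$. It gives a finite sum $\sum_{j\ge0}c_je^{-ju}$ within $\delta$ of $G$. Its coefficients do not depend on $n$ or $\sigma$.

The term $j=0$ is the identity filter. For $j\ge1$, put $r=e^{-j/\sigma}$. On the hypercube, the kernel $K_j$ of the multiplier $r^{|k|}$ flips each bit independently with probability $(1-r)/2$. On $\mathbb Z_N$, summing two geometric series gives

$$K_j(x)=\frac{(1-r^2)\big(1-(-1)^xr^{N/2}\big)}{N\big[(1-r)^2+4r\sin^2(\pi x/N)\big]}\ge0.$$

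In both cases $K_j$ is a probability distribution. Hence $\Lambda_\delta(F_{g_\sigma})\le L:=\sum_j|c_j|$, and Eq. (3) bounds the number of calls.

For the running time, use Appendix B with $u=v=\mathbf 1$ and the convolution kernel $\kappa=\sum_jc_jK_j$. Both $\mu$ and $\nu$ draw a displacement from $|\kappa|/L$, which we obtain by thinning the mixture $\sum_j|c_j|K_j/L$.

On $\mathbb Z_N$, each $K_j$ with $j\ge1$ varies by at most a factor of four among points of one parity in a dyadic range of $|x|$. Rejection from a step function with $O(n)$ pieces therefore samples it. On the hypercube it is sampled bit by bit. ∎

## Appendix E: Gaussian example

*Upper bound.* The periodization $h(k)=\sum_{j\in\mathbb Z}e^{-(k+jN)^2/2\sigma^2}$ has a nonnegative kernel by Poisson summation. Since $\sigma/N\to0$, we have $\|g-h\|_\infty\to0$ and $\|h\|_A=h(0)\to1$. Now apply Eq. (3).

*Reduction to coins.* Let $J=\lfloor\frac14\log_2(1/p^\star)\rfloor$. For $1\le j\le J$, put

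$$\theta_j=2^{-j},\qquad\alpha_j=4p^\star/\theta_j^2\le4\sqrt{p^\star}.$$

Split $\mathbb Z_N$ into $K$ equal intervals, where $K$ is a large power of two depending only on $p^\star$. In ensemble $j$, each interval independently receives bias $\pm\theta_j$ with probability $\alpha_j/2$ each, and bias zero otherwise. Let $f(x)$ be the bias at $x$. Draw independent signs $X_x$ with means $f(x)$, and put $a=X/\sqrt N$.

The unitary Fourier coefficients of $f/\sqrt N$ are at most $K/(2|k|)$ in modulus, and $g(k)\to1$ at each fixed $k$. Hence $\|F_gf-f\|^2/N\to0$. Moreover,

$$\frac1N\,\mathbb E\|F_g(X-f)\|^2\le\frac1N\sum_kg(k)^2\to0.$$

Thus $\|F_ga-f/\sqrt N\|\to0$ in probability. For large $K$, the quantity $\|f\|^2/N$ concentrates at $4p^\star$. So for large $n$, with probability at least $0.98$, the input is affordable and the filtered output gives mass at least $0.99$ to the biased intervals.

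Samples from $p$ are uniform, and each query at a new position is an independent flip of that interval's coin. Take a competitor of expected cost at most $t>0$, and stop it if it attempts more than $T=10t$ calls. In every ensemble $j$, it names a biased coin with probability at least $0.98(0.99-0.25-0.1)>1/2$.

*Some scale receives little effort.* Run the stopped competitor on fair coins, and write $\mathbb E_0$ for this experiment. Let $S_i^*$ be the largest absolute value reached by the running sum of the flips of coin $i$. Doob's inequality gives $\sum_i\mathbb E_0(S_i^*)^2\le4T$.

At scale $j$, call a coin *marked* once its running sum reaches $\pm2^j$. Let $N_j$ count the marked coins. Since $\sum_j4^j\mathbf 1_{S\ge2^j}\le\frac43S^2$, some $j$ satisfies

$$\alpha_j\,\mathbb E_0N_j\le22\,p^\star T/J.\tag{E1}$$

Fix this $j$, and write $\alpha=\alpha_j$ and $\theta=\theta_j$.

*The competitor fails at this scale.* Modify ensemble $j$ so that every coin becomes fair once it is marked. The original and modified experiments can be coupled to agree until an initially biased coin is marked.

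In the modified experiment, suppose a coin has produced $k$ flips with sum $S$ up to its marking, or so far if it is unmarked. Its likelihood ratio for being initially biased is

$$(1-\theta^2)^{k/2}\cosh(S\,\mathrm{artanh}\,\theta)\le\cosh(\ln3)<2,$$

because $|S|\le1/\theta$ and $\theta\le1/2$. The posterior factorizes over the coins. Given any transcript, each coin is therefore initially biased with probability at most $2\alpha$. In particular, the conditional probability that the named coin or some marked coin is initially biased is at most $2\alpha+\min(1,2\alpha N_j)$.

It also follows that each flip has conditional mean at most $2\alpha\theta$ in modulus. By the chain rule, the relative entropy of the transcript with respect to fair coins is at most $4\alpha^2\theta^2T=16\alpha p^\star T$. Pinsker's inequality and Eq. (E1) now bound the success probability in the original experiment by

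$$2\alpha+\frac{44\,p^\star T}J+\sqrt{8\alpha p^\star T}.$$

If $T\le J/(200p^\star)$, this is at most $0.22+o(1)$ as $p^\star\to0$, because $\alpha\le4\sqrt{p^\star}$. For small $p^\star$, that contradicts success probability above $1/2$. Hence $t\ge J/(2000p^\star)$, which proves Theorem 2. ∎
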